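# Tight Weak Regret for Persistent Surveillance of a Fixed Number of Stations with Committed Observation Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*— A robot watches Poisson events at $n$ stations whose rates are unknown, are at most $\lambda_{\max}$, and have total variation at most a known budget $V_T$. Baykal, Rosman, Claici and Rus bounded its regret against the best single station by $O(V_T^{1/3}T^{2/3})$. We determine how far this bound can be lowered when the robot fixes the length of each observation window in advance and loses travel time between any two windows. For a fixed number $n\ge2$ of stations, a fixed rate bound and fixed positive travel times, the minimax regret is $\Theta(V_T^{1/6}\sqrt T)$ whenever $\lambda_{\max}\le V_T=O(T/\log^4T)$. No logarithmic factor is hidden. The lower bound conceals the best station in the moments at which bursts of activity begin, and it holds even if the robot is told the exact rate where it stands.**

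## I. Introduction

In the surveillance model of Baykal et al. [1], a robot chooses a station and a duration, watches that station for that duration, and moves on. Its *weak regret* is the expected number of events by which it trails the best single station. Two lower bounds are cited in [1] as evidence that the problem is hard, but neither settles it. One concerns a benchmark that may change stations, and the other uses environments with nearly linear variation.

The answer turns on the fact that a window's duration is chosen before the window opens. Suppose that two stations become busy at almost the same unpredictable moment, and that one of them is slightly more often the first. A robot inside a window sees its own station become busy, but it cannot leave to check the other one in time. It can compare the stations only if it had already planned a trip for that moment. We show that, up to constants, this is the worst case.

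Our contributions are as follows.

1. A two-station construction forces regret $\Omega(V_T^{1/6}\sqrt T)$ on every policy with committed windows and positive travel times, for $\lambda_{\max}\le V_T=O(T/\log^4T)$ (Theorem 1).
2. An algorithm with committed windows and known $V_T$ has regret $O(\sqrt{nT}+n^{1/3}V_T^{1/6}\sqrt T)$ (Theorem 2).
3. For fixed $n$, the bounds also match in their dependence on the rate bound and the travel time. This requires travel times that are comparable to one another and at least of order $1/\lambda_{\max}$ (Theorem 3).
4. A lower bound in terms of the number of windows holds even when travel is free (Corollary 1).

## II. Related Work

Yu et al. [2] schedule dwell times for Poisson stations with known rates, and [1] allows the rates to be unknown and to drift. The variation budget comes from Besbes et al. [3]. Their lower bound of order $V_T^{1/3}T^{2/3}$ is for regret against the best action at every instant, so it does not apply to weak regret.

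For adversarial bandits with switching costs, batching gives weak regret of order $T^{2/3}$ [4]. Dekel et al. [5] matched this up to a logarithm with a multi-scale random walk, and Gan [6] found the exact order $(T/\log T)^{2/3}$. These results impose no variation budget. Without switching costs, Bubeck et al. [7] obtain regret $\tilde O(\sqrt{nV_T})$ for noiseless losses, and Zhang [8] gives a second-order refinement. Running the algorithm of [7] in batches yields $\tilde O(V_T^{1/4}\sqrt T)$ for fixed $n$ and noiseless losses. For stationary rewards, a doubly logarithmic number of switches suffices for nearly optimal regret [10], [11]. We know of no published matching bounds for weak regret under both travel costs and a variation budget.

We borrow several tools. The lower bound uses the walk of [5], applied to the *timing* of bursts instead of the level of the rewards. Lemma 1 is in the spirit of dithered quantization [13]. In the upper bound, a tendency to stay after a good observation pays for the variance of an estimator. That idea appears in [7] and, with switching costs, in [6] and [9]. We also follow [6] in making shorter visits to unlikely stations, and we use the regularizer of Audibert and Bubeck [12]. The main new ingredients are the hard environment and its analysis under committed windows.

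## III. Problem Definition

Events occur at stations $i\in[n]$, $n\ge2$, according to independent Poisson processes. Their rates $\lambda_i:[0,T]\to(0,\lambda_{\max}]$ are deterministic and unknown. As in [1], they satisfy

$$\sup_{0\le u_0<\dots<u_k\le T}\ \sum_{j=1}^{k}\max_{i}|\lambda_i(u_j)-\lambda_i(u_{j-1})|\le V_T. \tag{1}$$

A policy $\pi$ produces windows $(s_1,t_1),\dots,(s_m,t_m)$. It watches station $s_j$ for time $t_j\ge0$ and then sees nothing for the travel time $c(s_j,s_{j+1})$. It knows $n$, $T$, $\lambda_{\max}$, $V_T$ and $c$. If it sees $N(\pi,T)$ events, its weak regret is

$$R(\pi,T)=\max_i\int_0^T\lambda_i(t)\,dt-N(\pi,T).$$

**Assumption 1** (Committed Windows). The pair $(s_{j+1},t_{j+1})$ is chosen when window $j$ ends and cannot be revised. It may depend on everything seen so far and on private randomness.

**Assumption 2** (Travel Times). For all $i,j$, including $i=j$, we have $0<c_{\min}\le c(i,j)\le c_{\max}$.

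The robot described in [1] travels to another location after each window. This fits Assumption 2, with $c(i,i)$ the duration of a round trip. If instead $c(i,i)=0$, a chain of very short windows removes the commitment. Our only lower bound in that case is Corollary 1.

**Problem 1** (Minimax Weak Regret). Determine $\mathcal R^*=\inf_\pi\sup_{\lambda}\mathbb E[R(\pi,T)]$, where the supremum is over rates that satisfy (1).

Throughout, $v=V_T/\lambda_{\max}$.

## IV. Methods

### A. A Hard Environment

We draw the rates at random before the mission starts. A lower bound on the average regret then holds for some deterministic choice of rates.

Fix a unit of time, let $H$ be the horizon in that unit, and measure rates in units of $\lambda_{\max}$. Take an integer $K\ge1$ such that

$$H\ge 2KD^4,\qquad D=\lfloor\log_2K\rfloor+2. \tag{2}$$

Split the horizon into $K$ *periods* of length $L=H/K$, and set

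$$\sigma=\frac{L}{32},\qquad d=\sqrt{\frac{\sigma}{24}},\qquad \epsilon=\frac{K^{-1/3}}{16},\qquad \mu=\epsilon d.$$

By (2),

$$\frac d\sigma=\frac1{24d}\le\frac1{D^2}\le\frac14. \tag{3}$$

Let $h(z)=e^{-|z|/\sigma}/(2\sigma)$, and let $\tilde h$ be the Laplace density of scale $\sigma/\sqrt D$. Define

$$f(z)=\frac1d\int_{z-d}^{z}h(u)\,du,\qquad g(z)=\frac1{2d}\int_{z-2d}^{z}h(u)\,du,$$

$$\gamma(z)=\frac1{2d\,f(z)}\int_z^{z+\mu}\big(h(u)+h(u-d)\big)\,du.$$

Draw independent variables $\xi_k\sim\tilde h$ and $\zeta_k\sim f$ for $k\in[K]$. Following [5], let $\rho(k)$ be $k$ minus the largest power of two that divides $k$. Put

$$U_0=0,\qquad U_k=U_{\rho(k)}+\xi_k,\qquad G_k=(k-\tfrac12)L+U_k+\zeta_k.$$

We define three laws $\mathbb P_0,\mathbb P_1,\mathbb P_2$. Under $\mathbb P_i$, station $j\in\{1,2\}$ has *onset*

$$\tau_{k,j}=\begin{cases}G_k&\text{with probability }\frac12+\gamma(\zeta_k)\mathbf 1\{j=i\},\\ G_k+d&\text{otherwise.}\end{cases}$$

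These choices are independent given the $\xi$'s and $\zeta$'s. At a time $t$ in period $k$, station $j\in\{1,2\}$ has rate $\frac12+\frac12\mathbf 1\{t\ge\tau_{k,j}\}$. Any other station has rate $\frac12$ throughout.

In period $k$, stations 1 and 2 differ only on the *critical interval* $[G_k,G_k+d]$. There are at most $3K-1$ jump times, so the variation is at most $(3K-1)/2$.

### B. A Matching Algorithm

Here the unit of time is $\bar c=\max\{c_{\max},1/\lambda_{\max}\}$, and $H=T/\bar c$. For its decisions, the algorithm keeps each event independently with probability $1/(\lambda_{\max}\bar c)$. In this thinned problem, rates and travel times are at most 1 and the variation is at most $v$. The true regret is $\lambda_{\max}\bar c$ times the thinned regret. We may assume $n\le H$, since otherwise Theorem 2 is trivial. Set

$$\bar v=\min\{H,\max\{n,v\}\},\quad \ell=2\sqrt{H/\bar v},\quad B=4\ell\big\lceil(\bar v/n)^{1/3}\big\rceil,\quad \eta=\frac{\ell}{768\sqrt n\,B^2}.$$

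An *epoch* consists of two spare time units, a *working interval* of length $B$, and one more spare unit. The working interval is divided into *groups* of length $4\ell$. Let $\mathcal S$ be the set of probability vectors whose entries are all at least $1/(nB)$. Let

$$\Psi(x,p)=\sum_i\frac{(\sqrt{x_i}-\sqrt{p_i})^2}{\sqrt{p_i}},$$

which is the Bregman divergence of $-2\sum_i\sqrt{x_i}$.

**Algorithm 1: Probe-and-Follow Monitoring**

Start with $p$ uniform. In each complete epoch:

1. Set $\hat g=0$. For each $i$, set $r_i=\lceil(np_i)^{-1/2}\rceil$, $\ell_i=\ell/r_i$ and $q_i=p_ir_i/2$.
2. Draw a *base* $A'\sim p$. Independently, draw a *challenger* $A=i$ with probability $q_i$. With the remaining probability there is no challenger, and the whole epoch is spent at $A'$.
3. Cut the first half of every group into cells of length $\ell_A$. Draw a cell $J$ uniformly and let $J^+=J+2\ell$. Watch $A'$ outside $J\cup J^+$.
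4. Let $(s,s')$ be $(A,A')$ in uniformly random order. Watch $s$ during $J$. A fair coin then selects one of two actions.
   - *Probe.* Watch $s'$ during $J^+$. Let $X$ and $X'$ be the counts in the challenger's cell and the base's cell. Set $\hat g_A=\frac{4B}{p_A\ell}\min\{X-X',\,4B\sqrt{np_A}\}$.
   - *Follow.* Mark each event in $J$ independently with probability $1/\max\{1,\ell_A\}$. During $J^+$, watch $s$ if some event is marked, and $s'$ otherwise.
5. Replace $p$ by the maximizer of $\eta\langle x,\hat g\rangle-\Psi(x,p)$ over $x\in\mathcal S$.

Step 2 is well defined because $\sum_iq_i\le\frac12\sum_i(p_i+\sqrt{p_i/n})\le1$. We will also use

$$q_i\ell_i=p_i\ell/2,\qquad \ell_i\le\ell\min\{1,\sqrt{np_i}\}. \tag{4}$$

These steps describe an *ideal* schedule without travel. To execute it, reserve the first unit of the epoch for the trip to $A'$, and reserve the units just before and after $J$ and $J^+$ for four more trips. They fit because the two cells are at least $\ell\ge2$ apart. After a trip shorter than one unit, the window simply opens early. Each window's station and end time are known when the previous window ends, so Assumption 1 holds. At most four units of the working interval are lost.

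## V. Analysis

### A. Preliminaries

Sections V-A and V-B concern the environment of Section IV-A.

**Lemma 1** (A Bias Looks Like a Time Shift). We have $\epsilon/2\le\gamma\le2\epsilon$. Under $\mathbb P_i$, the variable $\tau_{k,j}-(k-\frac12)L-U_k$ has density $g(z)$ if $j\ne i$, and density $g(z+\mu)$ if $j=i$.

*Proof.* The ratio $\gamma(z)/\epsilon$ is a quotient of two averages of $h$ over points of $[z-d,z+d]$. It therefore lies in $[e^{-2d/\sigma},e^{2d/\sigma}]\subset[\frac12,2]$.

For $j\neq i$ the density is $\frac12f(z)+\frac12f(z-d)=g(z)$. For $j=i$ we must add

$$f(z)\gamma(z)-f(z-d)\gamma(z-d)=\frac1{2d}\int_z^{z+\mu}\big(h(u)-h(u-2d)\big)\,du=g(z+\mu)-g(z).\qquad\square$$

Now fix a policy that obeys Assumption 1 and uses a bounded number of windows. We also tell it the exact rate of the station it is watching. A *leg* is a window together with the trip that precedes it. Let $m$ be the number of legs begun before time $H$, and let $I(t)$ be the station of the leg in progress at time $t$.

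Generate each station's events from two Poisson processes of rate $\frac12$, the second of which is visible only while the rate is 1. Let $\omega$ collect these processes and the policy's private randomness. Given $\omega$, the robot's behavior is a deterministic function of the rates it has met.

The *quiet plan* of period $k$ is the schedule the robot would follow, given $\omega$ and its actual past, if all rates stayed at $\frac12$ throughout that period. The times inside the period at which this plan starts a leg are its *cuts*. They divide the real line into open intervals called *pieces*, each labeled with the station of the corresponding leg. The first piece extends to $-\infty$ and the last to $+\infty$.

Commitment gives the following facts.

- **(F1)** The robot follows the quiet plan up to time $G_k$, and it completes any leg that it began before $G_k$.
- **(F2)** If the plan has a cut, then a leg really starts at its first cut.

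Period $k$ is a *hit* if $[G_k-d,G_k+2d]$ contains a cut.

**Lemma 2** (Hits Are Rare). Under each $\mathbb P_i$, the expected number of hits is at most $\mathbb E_i[m]/(4d)$.

*Proof.* Condition on $\omega$, on the earlier periods and on $U_k$. The plan is now fixed, and the density $f_k$ of $G_k$ is a translate of $f$. Since $f$ is an average of translates of $h$, the function $\ln f_k$ is $1/\sigma$-Lipschitz. Hence $\mathbb P_i(G_k>t)\ge\sigma f_k(t)$. For each cut $t$, (3) then gives

$$\mathbb P_i\big(G_k\in[t-2d,t+d]\big)\le3d\,e^{2d/\sigma}f_k(t)\le\frac{6d}{\sigma}\,\mathbb P_i(G_k>t)=\frac{\mathbb P_i(G_k>t)}{4d}.$$

If $G_k>t$, a leg really starts at $t$ by (F1). Sum over cuts and periods. □

### B. What the Robot Can Learn

Fix $i\in\{1,2\}$ and let $i'=3-i$. Period $k$ has one of three types.

- *Home:* a piece labeled $i$ contains $[\tau_{k,i}-d,\tau_{k,i}+d]$.
- *Away:* a piece with another label contains $[G_k,G_k+d]$.
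- *Mixed:* neither condition holds.

We have $[G_k,G_k+d]\subset[\tau_{k,i}-d,\tau_{k,i}+d]\subset[G_k-d,G_k+2d]$. The types are therefore exclusive, and every mixed period is a hit. Let $N_i$ be the number of home periods.

**Lemma 3** (Information per Window). The laws of $N_i$ under $\mathbb P_i$ and $\mathbb P_0$ satisfy

$$\mathrm{KL}\big(\mathbb P_i^{N_i}\,\|\,\mathbb P_0^{N_i}\big)\le19\,\epsilon^2\,\mathbb E_i[m]/d.$$

*Proof.* Let $\chi_k$ indicate that period $k$ is home, and put $\chi_0=Y_0=0$. Define $Y_k=U_k-\mu\chi_k$ under $\mathbb P_i$, and $Y_k=U_k$ under $\mathbb P_0$. The *record* of period $k$ consists of its type together with

$$(Y_k,\tau_{k,i})\ \text{if home},\qquad (Y_k,G_k,\tau_{k,i'})\ \text{if away},\qquad (Y_k,G_k,\tau_{k,1},\tau_{k,2})\ \text{if mixed}.$$

Under both laws, $N_i$ is the same function of the records. It suffices to bound the divergence between the two laws of $\omega$ and the records.

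*Step 1: The records determine the plans.* In a home or away period, (F1) shows that the robot meets only the rate $\frac12$ before the piece in question, and that it completes the corresponding leg. The record determines the rate along that leg. After the piece, stations 1 and 2 both have rate 1 until the period ends. In a mixed period the record determines all the rates. By induction, the quiet plan of period $k$ is a function of $\omega$ and the earlier records. It is the same function under both laws.

*Step 2: Likelihood ratios.* Condition on $\omega$ and the earlier records. This fixes the plan. It also fixes $U_{\rho(k)}$, which equals $Y_{\rho(k)}+\mu\chi_{\rho(k)}$ under $\mathbb P_i$ and $Y_{\rho(k)}$ under $\mathbb P_0$.

Being home depends only on $\tau_{k,i}$, and being away depends only on $G_k$. On each type, the record's density is therefore the marginal density of the recorded variables. Write

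$$y=Y_k-Y_{\rho(k)},\qquad \delta=\mu(\chi_k-\chi_{\rho(k)}),\qquad z=(k-\tfrac12)L+Y_k.$$

By Lemma 1, the densities are as follows.

| Type | Under $\mathbb P_0$ | Under $\mathbb P_i$ |
|---|---|---|
| Home | $\tilde h(y)\,g(\tau_{k,i}-z)$ | $\tilde h(y+\delta)\,g(\tau_{k,i}-z)$ |
| Away | $\frac12\tilde h(y)\,f(G_k-z)$ | $\frac12\tilde h(y+\delta)\,f(G_k-z)$ |
| Mixed | $\frac14\tilde h(y)\,f(G_k-z)$ | $\frac14\tilde h(y+\delta)\,f(G_k-z)\,\big(1\pm2\gamma(G_k-z)\big)$ |

The sign is $+$ when $\tau_{k,i}=G_k$. Since $2\gamma\le4\epsilon\le\frac14$, the log-likelihood ratio $x_k$ satisfies

$$|x_k|\le\frac{\mu\sqrt D}{\sigma}\mathbf 1\{\chi_k\ne\chi_{\rho(k)}\}+6\epsilon\,\mathbf 1\{k\text{ is a hit}\}\le1.$$

Because $\mathbb E_i[e^{-x_k}]=1$, we get $\mathbb E_i[x_k]=\mathbb E_i[e^{-x_k}-1+x_k]\le\mathbb E_i[x_k^2]$.

*Step 3: Counting.* If $\chi_k\ne\chi_{\rho(k)}$, then a leg starts in some period $r$ with $\rho(k)\le r\le k$. For $\rho(k)=0$, the first leg does. For $\rho(k)\ge1$, if no leg did, then by (F2) the plans of periods $\rho(k)$ and $k$ would each have one piece, with the same label. That would force $\chi_k=\chi_{\rho(k)}$.

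For each power $2^j\le K$, the intervals $[\rho(k),k)$ of length $2^j$ are disjoint. So each $r$ lies in at most $D$ ranges $[\rho(k),k]$, and $\chi_k\ne\chi_{\rho(k)}$ for at most $Dm$ values of $k$. The chain rule, Lemma 2 and (3) bound the divergence by

$$\sum_k\mathbb E_i[x_k^2]\le\Big(2\epsilon^2D^2\frac{d^2}{\sigma^2}+\frac{72\epsilon^2}{4d}\Big)\mathbb E_i[m]\le\Big(\frac1{12}+18\Big)\frac{\epsilon^2\,\mathbb E_i[m]}{d}.\qquad\square$$

**Lemma 4** (Regret Plus Windows). For some $i\in\{1,2\}$,

$$Q_i:=\mathbb E_i\Big[\int_0^H\big(\lambda_i(t)-\lambda_{I(t)}(t)\big)\,dt+\frac m2\Big]\ge2^{-14}K^{1/6}\sqrt H.$$

*Proof.* Call a period *regular* if it contains its critical interval. The variable $U_k+\zeta_k$ is the sum of a uniform variable on $[0,d]$ and a centered variable of variance at most $4\sigma^2$. Since $2d<L/4$, Chebyshev's inequality shows that a period is irregular with probability at most $4\sigma^2/(L/4)^2=1/16$.

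The integrand is nonnegative outside the critical intervals, so a hit contributes at least $-d/2$. Whether period $k$ is a hit is determined before its onsets are drawn from $\{G_k,G_k+d\}$. If it is not a hit, a single piece covers the critical interval, and its label $j$ is also determined before those draws.

In that case the conditional expected contribution is nonnegative by (F1). If the period is also regular and $j\ne i$, the contribution is at least $d\gamma(\zeta_k)/2\ge\epsilon d/4$. If $j=i$, the period is home. Period $k$ therefore contributes, in expectation, at least

$$\frac{\epsilon d}4\,\mathbb P_i(\text{regular and not home})-d\,\mathbb P_i(\text{hit}).$$

Summing over $k$ and applying Lemma 2 gives

$$Q_i\ge\frac{\mathbb E_i[m]}4+\frac{\epsilon d}4\Big(\frac{15K}{16}-\mathbb E_i[N_i]\Big)_+. \tag{5}$$

No period is home for both stations, so we can choose $i$ with $\mathbb E_0[N_i]\le K/2$. If $\mathbb E_i[m]\ge dK^{2/3}$, then $Q_i\ge dK^{2/3}/4$. Otherwise the divergence in Lemma 3 is at most $19/256<1/8$, and Pinsker's inequality gives $\mathbb E_i[N_i]\le3K/4$. Then (5) gives $Q_i\ge\epsilon dK/32=dK^{2/3}/512$. Finally, $dK^{2/3}=K^{1/6}\sqrt{H/768}$. □

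### C. Regret over an Epoch

We turn to Algorithm 1. Fix an epoch and condition on the past. Let $\Lambda_i$ be the integral of $\lambda_i$ over the working interval. Let $W$ be the expected number of events that the ideal schedule sees in that interval.

The *oscillation* of a group is the supremum of $|\lambda_j(t)-\lambda_j(t')|$ over all stations $j$ and all times $t,t'$ in the group. It is at most 1. Let $\bar w$ be the average oscillation of the epoch's groups.

**Lemma 5** (Bias). For every $i$,

$$-1\le\mathbb E[\hat g_i]-\big(\Lambda_i-\langle p,\Lambda\rangle\big)\le0.$$

*Proof.* A probe with $A=i$ has probability $q_i/2$. Given such a probe, the challenger's cell and the base's cell are each uniform over the $B/\ell_i$ cells that tile the working interval. So $X-X'$ has mean $(\ell_i/B)(\Lambda_i-\langle p,\Lambda\rangle)$. By (4), $\frac{q_i}2\cdot\frac{4B}{p_i\ell}=B/\ell_i$. The estimate would therefore be exact without truncation.

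Put $\theta=B\sqrt{np_i}\ge\sqrt B$. Given its cell, $X$ is Poisson with mean $\nu\le\ell_i\le\theta/4$. Truncation lowers the mean of $X-X'$ by at most

$$\mathbb E\big[X\mathbf 1\{X>4\theta\}\big]=\nu\,\mathbb P(X+1>4\theta)\le\ell_i\,e^{(e-1)\nu+1-4\theta}\le\ell_i\,e^{-2\theta}\le\ell_i/B.\qquad\square$$

**Lemma 6** (Following Pays for Probing).

$$\mathbb E\Big[2\eta\sum_ip_i^{3/2}\hat g_i^2\Big]\le W-\langle p,\Lambda\rangle+1+\ell\bar w.$$

*Proof.* Condition also on $A$, $A'$ and $J$. Let $w$ be the oscillation of the group that contains $J$. Let $a,a^+$ be the integrals of $\lambda_A$ over $J,J^+$, and let $b,b^+$ be those of $\lambda_{A'}$. Put $\Delta=a-b$. Both $|a-a^+|$ and $|b-b^+|$ are at most $\ell_Aw$.

Let $M=\max\{1,\ell_A\}$. A cell with mean count $x$ contains a marked event with probability $\phi(x)=1-e^{-x/M}$. Compared with staying at $A'$, the ideal schedule gains in expectation

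$$\tfrac12(a+a^+-b-b^+)+\Gamma,\qquad \Gamma=\tfrac14\big(\phi(a)-\phi(b)\big)(a^+-b^+).$$

By (4), the first term averages to $\sum_iq_i(\ell_i/B)(\Lambda_i-\langle p,\Lambda\rangle)=0$. Hence $W-\langle p,\Lambda\rangle=\mathbb E[\Gamma]$, where $\Gamma=0$ if there is no challenger.

On $[0,M]$ we have $\frac1{3M}\le\phi'\le\frac1M$. The inequality $2xy\ge x^2-(x-y)^2$ gives $\Delta(a^+-b^+)\ge\Delta^2/2-2\ell_A^2w^2$. Thus

$$\Gamma\ge\frac{\Delta^2}{24M}-\frac{\ell w^2}2\ge\frac1{24}\Big(\frac{\Delta^2}{\ell_A}-1\Big)-\frac{\ell w^2}{2}. \tag{6}$$

The last step uses $\Delta^2/\ell_A<1$ when $\ell_A<1$.

In a probe, (4) and the value of $\eta$ give $2\eta p_A^{3/2}\hat g_A^2\le(X-X')^2/(24\ell_A)$. For either order of the stations, $X-X'$ has variance at most $2\ell_A$ and absolute mean at most $|\Delta|+\ell_Aw$. A probe has probability $\frac12$, so

$$\mathbb E\big[2\eta p_A^{3/2}\hat g_A^2\,\big|\,A,A',J\big]\le\frac1{24}\Big(1+\frac{\Delta^2}{\ell_A}+\ell w^2\Big)\le\Gamma+1+\ell w,$$

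by (6). The group containing $J$ is uniform, and averaging proves the lemma. □

### D. Total Regret

**Theorem 1** (Lower Bound). Suppose Assumptions 1 and 2 hold, $v\ge1$, and $H=T/c_{\min}$ exceeds an absolute constant. Then

$$\mathcal R^*=\Omega\Big(\lambda_{\max}\sqrt{c_{\min}T}\;\min\{v,\;H/\log^4H\}^{1/6}\Big),$$

with an absolute implied constant. This holds even if the robot sees the exact rate of the station it is watching.

*Proof.* Use $c_{\min}$ as the unit of time and take

$$K=\min\Big\{\lceil v/3\rceil,\ \Big\lfloor\frac{H}{2(\log_2H+2)^4}\Big\rfloor\Big\}.$$

Then (2) holds, and the variation is at most $(3K-1)/2\le v$.

Every leg other than the first and the last contains a complete trip. A trip lasts at least one unit, during which the robot misses a rate of at least $\frac12$. The average regret under $\mathbb P_i$ is therefore at least $\lambda_{\max}c_{\min}(Q_i-1)$. Apply Lemma 4. □

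**Corollary 1** (Few Windows). Suppose Assumption 1 holds, with arbitrary travel times $c(i,j)\ge0$. Let $v\ge1$ and $m_0\ge v^{2/3}\log_2^2(4v)$. Every policy that always uses at most $m_0$ windows has worst-case expected regret $\Omega(\lambda_{\max}T\,v^{1/3}/m_0)$.

*Proof.* Take $K=\lceil v/3\rceil\le v$, and choose the unit of time so that $H=2^{28}m_0^2/K^{1/3}$. Then (2) holds, and Lemma 4 gives $Q_i\ge m_0$. The regret is at least $m_0/2$ in units of $\lambda_{\max}T/H$. □

**Theorem 2** (Upper Bound). Under Assumptions 1 and 2, with $\bar c=\max\{c_{\max},1/\lambda_{\max}\}$, Algorithm 1 satisfies

$$\mathbb E[R(\pi,T)]=O\Big(\lambda_{\max}\sqrt{\bar c\,T}\,\big(\sqrt n+n^{1/3}v^{1/6}\big)\Big),$$

with an absolute implied constant.

*Proof.* Let $p^+$ be the vector produced in Step 5. For every $u\in\mathcal S$, first-order optimality gives the usual mirror descent inequality

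$$\eta\langle u-p,\hat g\rangle\le\Psi(u,p)-\Psi(u,p^+)+\big[\eta\langle p^+-p,\hat g\rangle-\Psi(p^+,p)\big].$$

Write $p_i^+=p_i(1+\alpha_i)^2$ with $\alpha_i>-1$, and put $\beta_i=\eta\sqrt{p_i}\,\hat g_i$. Truncation ensures $\beta_i\le16/768<\frac12$. Coordinate $i$ contributes to the bracket

$$\sqrt{p_i}\,\big(\beta_i(2\alpha_i+\alpha_i^2)-\alpha_i^2\big)\le\sqrt{p_i}\,\big(2\beta_i\alpha_i-\alpha_i^2/2\big)\le2\eta^2p_i^{3/2}\hat g_i^2.$$

Initially $\Psi(u,p)\le2\sqrt n$. Summing over epochs gives

$$\sum_{\text{epochs}}\langle u-p,\hat g\rangle\le\frac{2\sqrt n}\eta+\sum_{\text{epochs}}2\eta\sum_ip_i^{3/2}\hat g_i^2. \tag{7}$$

Let $i^*$ be the best station over the whole horizon. Let $u$ put mass $1-1/B$ on $i^*$ and spread the rest uniformly. Then $u\in\mathcal S$, and $\Lambda_{i^*}\le\langle u,\Lambda\rangle+1$ in every epoch. Combining (7) with Lemmas 5 and 6 yields

$$\mathbb E\sum_{\text{epochs}}(\Lambda_{i^*}-W)\le\frac{2\sqrt n}{\eta}+\sum_{\text{epochs}}(3+\ell\bar w).$$

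By (1), the oscillations of all groups sum to at most $v$. If $v\le H$, this gives $\sum\ell\bar w\le4\ell^2v/B\le16H/B$. If $v>H$, then $\ell=2$, and the same final bound follows from $\bar w\le1$.

There are at most $H/B$ epochs. Trips and spare units cost at most 7 in each, and the incomplete final epoch costs at most $B+3$. The thinned regret is therefore at most

$$\frac{1536\,nB^2}{\ell}+\frac{26H}{B}+B+3=O\big(n^{1/3}\bar v^{1/6}\sqrt H\big).$$

Multiply by $\lambda_{\max}\bar c$ and use $\bar v\le\max\{n,v\}$. □

**Theorem 3** (Minimax Weak Regret). Suppose Assumptions 1 and 2 hold and $\max\{c_{\max},1/\lambda_{\max}\}\le\kappa\,c_{\min}$. Suppose also that $H=T/c_{\min}$ exceeds an absolute constant and $1\le v\le H/\log^4H$. Then

$$\mathcal R^*=\Theta\Big(\lambda_{\max}^{5/6}\,V_T^{1/6}\,\sqrt{c_{\min}T}\Big),$$

with constants that depend only on $n$ and $\kappa$.

*Proof.* Combine Theorems 1 and 2. □

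## VI. Results

We ran no simulations. This section applies the theorems to the kinds of environment considered in [1], with $n$, $\lambda_{\max}$ and the travel times held fixed.

### A. The Two Budgets of Baykal et al.

The experiments of [1] use $V_T=T^{1/2}$ and $V_T=T^{2/3}$. The table compares worst-case guarantees at these budgets. Its middle two rows come from the discrete bandit model and omit logarithms.

| Guarantee | General $V_T$ | $V_T=T^{1/2}$ | $V_T=T^{2/3}$ |
|---|---|---|---|
| Baykal et al. [1] | $V_T^{1/3}T^{2/3}$ | $T^{5/6}$ | $T^{8/9}$ |
| No variation budget [4], [6] | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| Algorithm of [7] in batches, noiseless | $V_T^{1/4}T^{1/2}$ | $T^{5/8}$ | $T^{2/3}$ |
| Theorem 3, optimal for committed windows | $V_T^{1/6}T^{1/2}$ | $T^{7/12}$ | $T^{11/18}$ |

Two further consequences follow. With committed windows, regret $O(\sqrt T)$ is achievable if and only if $V_T$ stays bounded. At the other extreme, once $V_T$ reaches order $T/\log^4T$, Theorem 1 gives $(T/\log T)^{2/3}$. This is the exact order that Gan [6] found for discrete bandits with unrestricted variation.

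### B. Abrupt Changes

The hard environment is piecewise constant, with at most $3K-1$ change times. Conversely, piecewise constant rates with at most $\Upsilon$ change times have $v\le\Upsilon$. Theorem 3 therefore also holds for this class, with a known $\Upsilon\ge2$ in place of $v$. For the lower bound, replace $\lceil v/3\rceil$ by $\lfloor(\Upsilon+1)/3\rfloor$ in the choice of $K$.

## VII. Conclusion

For a fixed set of stations, committed windows and positive travel times, the weak regret bound of [1] can be lowered from $V_T^{1/3}T^{2/3}$ to $V_T^{1/6}\sqrt T$. It can be lowered no further when $\lambda_{\max}\le V_T=O(T/\log^4T)$. The hard instances need only two stations and two rate levels, and their difficulty lies in the timing of the changes.

Three cases remain outside these results. For growing $n$ and $v\ge n$, our bounds differ by a factor of order $n^{1/3}$. They also do not match when trips are much shorter than $1/\lambda_{\max}$. Finally, Theorem 1 does not cover a robot that can abandon a window at any instant, because (F1) fails for such a robot.
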